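# THE TWO-THIRDS LAW FOR ON-LINE RULES BETWEEN PERCEPTRON AND HEBBIAN LEARNING WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a simple perceptron can learn by an on-line rule lying between perceptron and Hebbian learning, for a noiseless teacher and isotropic Gaussian inputs. The fixed-margin rule of Hara and Okada is of this kind, and it beats both end points only for a limited time. In the thermodynamic limit, we show that a graded margin beats both in the exponent and that the best exponent is $2/3$. A nonincreasing rate $r(t)$ is achieved by a fixed intermediate rule if and only if $\int^\infty (t\,r(t))^{-3}dt<\infty$. For adaptive intermediate rules, the least value of $\limsup t^{2/3}\epsilon_g$ is an explicit constant, approximately $0.278$. The exponent $2/3$ is also optimal for constant-rate stochastic gradient descent on convex classification-calibrated losses. In finite dimension $N$, the best intermediate rule for $m$ examples makes of order $N^{2/3}m^{1/3}$ expected mistakes, once $N$ and $m/N$ exceed an absolute constant.

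**Keyword**

On-line learning, Margin, Simple perceptron, Learning curve, Lower bound

**Symbols**

| Symbol | Meaning |
|---|---|
| $\boldsymbol B,\ \boldsymbol J$ | Teacher and student weight vectors in $\mathbb R^N$ |
| $m,\ t=m/N$ | Number of examples, learning time |
| $h,\ F(h)$ | Stability of an example, step taken on it |
| $l,\ \varphi$ | Student length, angle between teacher and student |
| $R,\ s$ | $\cos\varphi,\ \sin\varphi$ |
| $p,\ q$ | $lR,\ ls$ |
| $\epsilon_g$ | Generalization error |
| $g,\ \Phi,\ \mu$ | Standard normal density, its distribution function, $g/\Phi$ |
| $c$ | $\sqrt{2/\pi}$ |

## 1 Introduction

A margin lets a perceptron learn from examples that it already classifies correctly. Perceptron learning ignores all such examples, while Hebbian learning gives all of them full weight. In the teacher-student model with a noiseless teacher and Gaussian inputs, the errors of these two rules decay as $t^{-1/3}$ and $t^{-1/2}$, respectively [2, 3, 4].

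Hara and Okada [1] connected the two rules by updating whenever the stability of an example is below a margin $\kappa$. They found that this intermediate rule beats both end points for a while, but that its exponent eventually returns to $1/3$. A margin proportional to the weight length gave a small gain over Hebbian learning. The exponent $1/3$ has since been derived for the hinge loss [5] and for softmax cross-entropy [6]. In [6], power-law annealing of the learning rate moves it toward $1/2$.

We ask how large the advantage of an intermediate rule can be. We call a rule *intermediate* if it takes a unit step on every mistake and a step between zero and one, depending on the stability, on every other example. The first three results below hold in the thermodynamic limit of the same model.

1. A fixed graded margin, with step $\min\{1,\sqrt{\kappa/h}\}$ at stability $h>0$, has error of order $t^{-2/3}(\log t)^{1/2}$. An integral test gives all nonincreasing rates that fixed intermediate rules achieve. For example, $t^{-2/3}(\log t)^\gamma$ is achievable exactly when $\gamma>1/3$.
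2. Adaptation removes the logarithm and nothing more. We find the optimal value of $\limsup t^{2/3}\epsilon_g$ over adaptive intermediate rules and a rule that attains it.
3. No rule whose step stays bounded away from zero on mistakes near the decision boundary has error $o(t^{-2/3})$. This covers constant-rate stochastic gradient descent on every convex classification-calibrated loss. One such loss attains order $t^{-2/3}$.
4. When $N$ and $m/N$ exceed an absolute constant, the least expected number of mistakes of an intermediate rule on $m$ examples is of order $N^{2/3}m^{1/3}$.

We know of no earlier intermediate rule, or constant-rate calibrated convex loss, shown to beat the Hebbian exponent in this model. The faster rate $1/t$ is known for AdaTron learning [3], for annealed perceptron learning [8] and for the optimal rule of Kinouchi and Caticha [7]. In each of these, the step on a marginal mistake tends to zero. The third result shows that steps bounded away from zero there cannot give any exponent above $2/3$.

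We use several earlier ideas. The splitting of the student into a growing signal and a residual noise is used in [5, 6]. The completion of the square in Section 6 and the profile $\mu$ come from [7]. Dasgupta, Kalai and Monteleoni [9] observed that a unit step improves a small angle only if the weight vector is long. Losses with polynomial tails are familiar in batch classification [10], though the tails that help here are heavier and make the loss unbounded below.

Section 2 reviews the model, and Section 3 gives the learning rules and their differential equations. Section 4 proves the integral test, and Section 5 computes the learning curves of power-law margins. Section 6 treats adaptive rules and general losses. Section 7 treats finite $N$. Two longer calculations are in the Appendices.

## 2 THEORY OF ON-LINE LEARNING

### 2.1 Simple perceptron

The teacher satisfies $|\boldsymbol B|=\sqrt N$. Each input $\boldsymbol x$ is drawn independently from $\mathcal N(0,I/N)$ and is used once. Put $v=\boldsymbol B\cdot\boldsymbol x$. The stability of the example is $h=\operatorname{sgn}(v)\,\boldsymbol J\cdot\boldsymbol x$, so a mistake is an example with $h<0$. The student learns by

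$$\boldsymbol J^{m+1}=\boldsymbol J^m+F(h)\operatorname{sgn}(v)\,\boldsymbol x .\tag{1}$$

We write $|\boldsymbol J|=l\sqrt N$. The generalization error is $\epsilon_g=\varphi/\pi$.

Resolving $\operatorname{sgn}(v)\boldsymbol x$ along $\boldsymbol B$, along the part of $\boldsymbol J$ orthogonal to $\boldsymbol B$, and along the remaining directions gives

$$h=p|v|+qw,\qquad \Delta p=\frac{F|v|}{N},\qquad \Delta(q^2)=\frac{2qFw}{N}+\frac{F^2(w^2+\chi^2)}{N^2}.\tag{2}$$

Here $\Delta$ is the change in one step. The variables $v$ and $w$ are standard normal, $\chi^2$ is chi-square with $N-2$ degrees of freedom, and the three are independent. We write $\langle\cdot\rangle$ for the average over the new example.

### 2.2 Assumptions

Learning starts from $p=0$, $q=1$, which is the large-$N$ limit of the random start in [1]. The letter $C$ denotes a positive absolute constant that may change from line to line. Constants hidden in $O(\cdot)$ and $\asymp$ may depend on the rule.

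We use Hardy's inequality and its dual [12, Theorems 327 and 328]. For $f\ge0$, with norms in $L^3(0,\infty)$,

$$\Big\|\frac1t\int_0^tf\Big\|_3\le\frac32\|f\|_3,\qquad \Big\|\int_t^\infty \frac{f(\tau)}{\tau}d\tau\Big\|_3\le3\|f\|_3 .\tag{3}$$

### 2.3 Gaussian averages

Put $z=h/l$ and $\xi=s|v|-Rw$, so that

$$|v|=Rz+s\xi,\qquad w=sz-R\xi .$$

The pair $(z,\xi)$ has density $2g(z)g(\xi)$ on $\xi>-z\cot\varphi$. Thus $z$ has density $2g(z)\Phi(z\cot\varphi)$, with $\langle|z|\rangle=c$ and $\langle z^2\rangle=1$. The conditional mean of $\xi$ given $z$ is $\mu(z\cot\varphi)$. Since $2g(z)g(z\cot\varphi)=c\,g(z/s)$,

$$\langle F\xi\rangle=cs\int_{-\infty}^\infty F(qa)g(a)\,da .\tag{4}$$

For averages over mistakes, write $(|v|,w)=\rho(\sin\vartheta,-\cos\vartheta)$. The angle $\vartheta$ is uniform on $(0,\pi)$ and independent of $\rho$, and $z=\rho\sin(\vartheta-\varphi)$. With $\Theta$ the unit step function and $z_-=\max\{-z,0\}$, integration over $\vartheta<\varphi$ gives

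$$\langle\Theta(-h)\rangle=\frac\varphi\pi,\qquad \langle\Theta(-h)|v|\rangle=\langle z_-\rangle=\frac{c(1-R)}2,\qquad \langle\Theta(-h)w\rangle=-\frac{cs}2,\tag{5}$$

$$\langle z_-|v|\rangle=\frac{s-R\varphi}\pi,\qquad\langle z_-w\rangle=-\frac{s\varphi}\pi,\qquad\langle z_-^2\rangle=\frac{\varphi-sR}\pi .\tag{6}$$

## 3 FORMULATION

### 3.1 Learning rules

A rule is *fixed* if the same measurable function $F$ is used at every step. It is *adaptive* if $F$ may also depend on the time and on the order parameters. It is *intermediate* if

$$F(h)=1\quad(h<0),\qquad 0\le F(h)\le1\quad(h\ge0).$$

For such a rule we write $F=\Theta(-h)+F_+$, where $F_+$ vanishes on $h<0$.

Perceptron learning, Hebbian learning and the margin rule of [1] are the intermediate rules $F=\Theta(-h)$, $F=1$ and $F=\Theta(\kappa-h)$. Every margin schedule gives an adaptive intermediate rule. Stochastic gradient descent on a loss $\ell(h)$ with constant learning rate $\eta$ is the fixed rule $F=-\eta\ell'$.

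### 3.2 Differential equations of learning dynamics

In the thermodynamic limit, Eq. (2) becomes

$$\frac{dp}{dt}=\langle F|v|\rangle,\qquad \frac{dq^2}{dt}=2q\langle Fw\rangle+\langle F^2\rangle,\qquad\text{so that}\qquad \frac{dl}{dt}=\langle Fz\rangle+\frac{\langle F^2\rangle}{2l}.\tag{7}$$

These are the equations of [1] in other coordinates. In Sections 4 to 6, $\epsilon_g(t)$ is the error along a locally absolutely continuous solution on $[0,\infty)$ with $q>0$ and finite averages. The lower bounds hold for every such solution.

For each rule that we construct, the right sides are locally Lipschitz on $q>0$, and the bounds in the proofs give a unique global solution. The increments (2) have means equal to these right sides divided by $N$, up to $O(N^{-2})$, and variances $O(N^{-2})$, locally uniformly. By Doob's and Gronwall's inequalities, the process therefore converges in probability to this solution on bounded time intervals. This is the usual self-averaging argument [13].

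For an intermediate rule, $p$ is nondecreasing. Hence $\varphi\le\pi/2$ and $s\le\varphi\le\pi s/2$. Put $A=\int_0^\infty F(qa)g(a)da\in[0,\frac12]$. Equations (4), (5) and (7) give

$$\frac{dp}{dt}=\frac{c(1-R)}2+R\langle F_+z\rangle+cs^2A,\tag{8}$$

$$l\frac{dq^2}{dt}=\frac{l\varphi}\pi+l\langle F_+^2\rangle-q^2\big(c+2cRA-2\langle F_+z\rangle\big).\tag{9}$$

On $h\ge0$, the density of $h$ is

$$\frac cl\,e^{-h^2/2l^2}\,\Phi(hR/q),\qquad \frac12\le\Phi(hR/q)\le1 .\tag{10}$$

**Lemma 1.** *For every intermediate rule, $0\le dp/dt\le1$, $q\ge1/(2\pi)$, and $p\to\infty$.*

*Proof.* The first claim follows from $\langle|v|\rangle=c<1$. Equation (9) gives $l\,dq^2/dt\ge q/\pi-2q^2$, so $q$ cannot fall below $q_0=1/(2\pi)$. Finally, Eq. (8) gives
$$\frac{dp}{dt}\ge \frac{cs^2}4\ge \frac{cq_0^2}{4(p^2+q_0^2)},$$
so $p$ is unbounded. ∎

## 4 Results

The exponent $2/3$ can be guessed as follows. A step of size $f$ on typical examples lengthens the student at a rate of order $f$ and adds to $q^2$ at a rate of order $f^2$. Mistakes remove this noise at a rate of order $q^2/l$. Keeping $q$ bounded therefore allows $f\approx l^{-1/2}$, which gives $l\approx t^{2/3}$ and $\varphi\approx1/l$. The exact statement is an integral test.

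**Theorem 1.** *(a) Every fixed intermediate rule satisfies*
$$\int_1^\infty\frac{dt}{(t\,\epsilon_g(t))^3}\le C .$$
*Moreover, $\epsilon_g(t)\ge t^{-2/3}/C$ for all $t\ge1$, and $t^{2/3}\epsilon_g(t)\to\infty$.*

*(b) Let $r:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\int_1^\infty(t\,r(t))^{-3}dt<\infty$. Then some fixed intermediate rule with nonincreasing $F$ has $\epsilon_g=O(r)$.*

Part (a) assumes neither monotonicity nor continuity of $F$.

### 4.1 Residual noise

For a fixed intermediate rule and $a>0$, define

$$S(a)=1+\int_0^\infty F(h)^2e^{-h^2/2a^2}dh .$$

This function is smooth and nondecreasing, and $1\le S(a)\le1+2a$. We also put $L(t)=\max_{\tau\le t}l(\tau)\ge1$.

**Lemma 2.** *For a fixed intermediate rule, $q^2\ge S(p/2)/(16\pi^2)$ whenever $p\ge2$. If also $F(h)\to0$ as $h\to\infty$, then $l/p\to1$ and $q^2=O(S(2p))$.*

*Proof.* Equations (9) and (10) and Lemma 1 give

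$$l\frac{dq^2}{dt}\ge\frac q\pi+\frac c2\,(S(l)-1)-2q^2\ge\frac{S(p)}{2\pi^2}-2q^2 .$$

Fix $t$ with $P=p(t)\ge2$, and put $\sigma=S(P/2)/(8\pi^2)\le P^2$. On the time interval $[t-P/2,t]$ we have $P/2\le p\le P$. Whenever $q^2\le\sigma$ on this interval, we have $l\le2P$ and hence $dq^2/dt\ge\sigma/P$. So $q^2$ either reaches $\sigma$ and stays at or above it, or increases by at least $\sigma/2$. In both cases $q(t)^2\ge\sigma/2$.

Now suppose that $F\to0$. Since $l\to\infty$, dominated convergence gives $\langle F_+z\rangle\to0$. For large $t$, therefore,

$$l\frac{dq^2}{dt}\le\frac q2+S(l)-\frac c2q^2 .$$

The right side is negative when $q^2\ge CS(L)$, and $S(L(t))$ is nondecreasing. Hence $q^2=O(S(L))=O(L)$. Since $p$ and $L$ are nondecreasing, $L^2\le p^2+O(L)$. Thus $L/p\to1$, and both claims follow. ∎

### 4.2 Proof of the lower bound

Lemma 2 bounds the noise from below by $S$. We now bound the growth of the student from above by the derivative $S'$.

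By Eq. (10), $\langle F^2\rangle\le\varphi/\pi+cS(l)/l$. Also,

$$-\frac{c(1-R)}2+\frac{\varphi}{2\pi l}\le-\frac{cs^2}4+\frac s{4l}\le\frac1{16c\,l^2}.$$

The Cauchy–Schwarz inequality and Eq. (10) give $\langle F_+z\rangle^2\le\langle F_+^2z^2\rangle\le cS'(l)$. Substituting these bounds into Eq. (7), we obtain

$$\frac{dl}{dt}\le\langle F_+z\rangle+\frac{S(l)}{l^2}\le\sqrt{S'(l)}+\frac{S(l)}{l^2}.\tag{11}$$

Put $Z(a)=\int_0^aS^{-1/2}$ and $Y(t)=Z(L(t))-Z(1)$. Since $S$ is nondecreasing, $a/\sqrt{S(a)}\le Z(a)$. For $p\ge2$, Lemma 2 therefore gives $p/q\le CZ(p/2)\le CZ(L)$. For $p<2$, Lemma 1 gives $p/q\le C$. As $1/\varphi\le l/q\le1+p/q$, we have

$$\frac1{\epsilon_g(t)}\le C\,(1+Y(t)).\tag{12}$$

At almost every time, either $dL/dt=0$, or $L=l$ and $dL/dt=dl/dt$. Equation (11) and the substitution $a=L(t)$ give

$$\int_0^\infty\Big(\frac{dY}{dt}\Big)^3dt\le2\int_1^\infty\Big(\frac{S'(a)}{S(a)^{3/2}}+\frac{\sqrt{S(a)}}{a^4}\Big)da\le4+2\int_1^\infty\frac{\sqrt{1+2a}}{a^4}da\le C .$$

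This bound does not depend on $F$. Since $Y(0)=0$, Hardy's inequality gives $\int_0^\infty(Y/t)^3dt\le C$. With Eq. (12), this proves the integral bound.

For $t\ge t_1$, Hölder's inequality gives

$$Y(t)\le Y(t_1)+t^{2/3}\Big(\int_{t_1}^\infty(dY/d\tau)^3d\tau\Big)^{1/3}.$$

Taking $t_1=0$ gives $Y\le Ct^{2/3}$, and taking $t_1$ large gives $Y=o(t^{2/3})$. The other two claims of (a) now follow from Eq. (12). ∎

### 4.3 Construction of the rule

After multiplying $r$ by a constant, we may assume that $\int_1^\infty(tr)^{-3}dt\le1$. Define

$$\nu(t)=\frac18\int_{\max\{t,1\}}^\infty\frac{d\tau}{\tau^2r(\tau)},\qquad\Lambda(t)=\int_0^t\nu .$$

The function $\nu$ is positive and nonincreasing, and it tends to zero. Hölder's inequality gives $\nu\le1/4$, and the dual Hardy inequality gives $\int_0^\infty\nu^3\le1$. Since $r$ is nonincreasing, $\nu(t)\ge1/(8t\,r(t))$ for $t\ge1$. Hence $\Lambda$ is concave and unbounded, and $\Lambda(t)\ge t\nu(t)\ge1/(8r(t))$ for $t\ge1$.

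Define the rule by

$$F_+(\Lambda(t))=\nu(t).\tag{13}$$

Then $F$ is nonincreasing and tends to zero. Moreover, $\int_0^\infty F^2dh=\int_0^\infty\nu^3dt\le1$ and $\Lambda^{-1}(p)=\int_0^pdh/F(h)$. Thus $S$ is bounded, and Lemma 2 shows that $q$ is bounded.

On the event $\{|v|\le1,\ w\le0\}$ we have $h\le p$. Hence $dp/dt\ge\beta F(p)$ for an absolute constant $\beta\in(0,1)$. It follows that

$$p(t)\ge\Lambda(\beta t)\ge\beta\Lambda(t)\ge\frac{\beta}{8r(t)}\qquad(t\ge1).$$

Therefore $\varphi\le q/p=O(r)$, which proves (b). ∎

## 5 Asymptotic property

We next consider the explicit graded margin

$$F(h)=1\quad(h\le\kappa),\qquad F(h)=(\kappa/h)^\alpha\quad(h>\kappa),\tag{14}$$

where $\kappa>0$. The case $\alpha=0$ is Hebbian learning, and $\alpha=\infty$ is the rule of [1].

**Proposition 1.** *For every fixed $\kappa>0$, the rule (14) has the following learning curves.*

| Tail | Order of $\epsilon_g(t)$ |
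|---|---|
| $0<\alpha<1/2$ | $t^{-(1+2\alpha)/(2+2\alpha)}$ |
| $\alpha=1/2$ | $t^{-2/3}(\log t)^{1/2}$ |
| $1/2<\alpha<2$ | $t^{-1/(1+\alpha)}$ |
| $\alpha=2$ | $(t\log t)^{-1/3}$ |
| $2<\alpha\le\infty$ | $t^{-1/3}$ |

*Proof.* The function $S(a)$ has order $a^{1-2\alpha}$, $\log a$ or $1$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Lemma 2 therefore gives $l\sim p$ and $\epsilon_g\asymp\sqrt{S(p)}/p$.

By Eq. (10), $\langle F_+z\rangle\asymp l^{-2}\int_0^\infty hF(h)e^{-h^2/2l^2}dh$. This has order $l^{-\alpha}$, $l^{-2}\log l$ or $l^{-2}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. The other terms of Eq. (8) are nonnegative and are $O(S(l)/l^2)$, which is of no larger order. Integration gives $p\asymp t^{1/(1+\alpha)}$, $(t\log t)^{1/3}$ or $t^{1/3}$, respectively. ∎

Thus every $\alpha\in(0,1)$ gives a better exponent than both perceptron and Hebbian learning. The last row includes the exponent found numerically in [1].

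A heavy tail is necessary. Suppose that a fixed intermediate rule comes from a loss that is bounded below, so that $\int_0^\infty F<\infty$. Then $S$ is bounded, and $\langle F_+z\rangle=o(1/l)$ by Eq. (10) and dominated convergence. Equation (11) gives $l=o(\sqrt t)$. Since $q\ge1/(2\pi)$, we obtain $\sqrt t\,\epsilon_g\to\infty$. Every such rule is eventually worse than Hebbian learning.

## 6 Adaptive margin control

We now allow the profile to change during learning. Put

$$D_0=c\int_{-\infty}^\infty\frac{g^2}\Phi,\qquad D_1=\frac12+c\int_0^\infty\frac{g^2}\Phi,\qquad K_i=\frac1\pi\Big(\frac4{9D_i}\Big)^{1/3}.$$

Numerically, $K_0\approx0.271$ and $K_1\approx0.278$.

**Theorem 2.** *Every adaptive intermediate rule satisfies $\limsup_{t\to\infty}t^{2/3}\epsilon_g\ge K_1$. The intermediate rule with*

$$F_+(h)=\min\Big\{1,\ c\,\mu(h/c)+\frac{\lambda h}{l^{3/2}}\Big\}\quad(h\ge0),\qquad\lambda=\sqrt{c^3D_1},\tag{15}$$

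*satisfies $t^{2/3}\epsilon_g\to K_1$.*

Like the adaptive margin of [1], the rule (15) uses only the stability and the student's own length. The next theorem allows steps of any size and sign.

**Theorem 3.** *(a) Suppose that, for some $\delta>0$, an adaptive rule has $|F(h)|\ge\delta$ on $-\delta<h<0$ at all times. Then $\limsup_{t\to\infty}t^{2/3}\epsilon_g\ge K_0$.*

*(b) The fixed rule $F(h)=1+\frac32\max\{-h,0\}$ satisfies $t^{2/3}\epsilon_g\to(3\pi)^{-1/3}$.*

A convex loss $\ell$ is classification-calibrated exactly when it is differentiable at $0$ with $\ell'(0)<0$ [11]. We also use this condition as the definition for losses unbounded below. For such a loss, $F=-\eta\ell'\ge\eta|\ell'(0)|$ on $h<0$, so (a) applies. The rule in (b), a sum of Hebbian and AdaTron steps, comes from a loss of this kind. Hence the optimal exponent over these losses is exactly $2/3$.

### 6.1 Proof of the lower bounds

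Both bounds follow from a limit on the growth of an accurate student.

**Lemma 3.** *Let $D=D_0$ for an arbitrary rule, or $D=D_1$ for an intermediate rule. If $\varphi(t)\le Mt^{-2/3}$ for all large $t$, then*

$$\limsup_{t\to\infty}\frac{\log l(t)}{\log t}\le\sqrt{DM^3}.$$

*Moreover, $\langle F^2\rangle\le Cl^2\varphi^3$ at arbitrarily large times.*

*Proof.* We work at times $t\ge t_0$ for which $\varphi$ is small. Put $G=F/l$ and $U=-2\log R$, so that $U\sim\varphi^2$. Equation (7) gives

$$\frac{dU}{dt}=\langle G^2\rangle-2\tan\varphi\,\langle G\xi\rangle=\langle G^2\rangle-2\langle Gk\rangle,\qquad k(z)=\tan\varphi\ \mu(z\cot\varphi).$$

For an intermediate rule, $G$ is constant on $z<0$. In that case we replace $k$ on $z<0$ by its conditional mean, which does not change $\langle Gk\rangle$. By Eqs. (4) and (5), this mean is $s\tan\varphi/(c\varphi)$.

In either case, the substitution $z=a\tan\varphi$ and dominated convergence give

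$$Q:=\langle k^2\rangle=(D+o(1))\varphi^3,\qquad\langle kz\rangle=O(\varphi^3).$$

In the intermediate case, the region $z<0$ contributes $(\frac12+o(1))\varphi^3$ to $Q$, which accounts for the first term of $D_1$.

Put $\zeta=\langle(G-k)^2\rangle^{1/2}$. Using $\langle z^2\rangle=1$, we have

$$\frac{dU}{dt}=\zeta^2-Q,\qquad \frac{d\log l}{dt}=\langle Gz\rangle+\frac{\langle G^2\rangle}2\le\zeta+\zeta^2+O(\varphi^3).\tag{16}$$

Since $\varphi^3$ is integrable and $U\to0$, the first equation shows that $\zeta^2$ is integrable. Multiplying it by $t$ and integrating by parts gives

$$\int_{t_0}^Tt\zeta^2dt\le\int_{t_0}^TtQ\,dt+TU(T)\le(DM^3+o(1))\log T .$$

By the Cauchy–Schwarz inequality, $\int_{t_0}^T\zeta\,dt\le(\sqrt{DM^3}+o(1))\log T$. The second relation in Eq. (16) now proves the first claim.

Because $U>0$ and $U\to0$, there are arbitrarily large times at which $dU/dt<0$. At these times $\langle G^2\rangle<2\langle Gk\rangle$, and so $\langle G^2\rangle\le4Q$. This is the second claim. ∎

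Now let a rule satisfy the condition of Theorem 3(a). An intermediate rule does so with $\delta=1$. Suppose that $\varphi\le Mt^{-2/3}$ eventually, and consider the times supplied by Lemma 3.

If $q>\delta$, then $l\varphi>\delta$. If $q\le\delta$, every mistake with $\rho<1$ has $-\delta<h<0$, so

$$Cl^2\varphi^3\ge\langle F^2\rangle\ge\delta^2(1-e^{-1/2})\frac\varphi\pi .$$

In both cases $l\varphi\ge\delta/C$. Hence $l\ge\delta t^{2/3}/(CM)$ at arbitrarily large times, and Lemma 3 forces $DM^3\ge4/9$. Since $\epsilon_g=\varphi/\pi$, this proves Theorem 3(a) and the lower bound in Theorem 2. ∎

### 6.2 Optimality of the rule (15)

On $h\ge0$, write $F_+=F_0+H$ with $F_0(h)=c\mu(h/c)$. The function $F_0$ is at most $2/\pi$ and has a Gaussian tail. Thus $0\le H\le\lambda zl^{-1/2}$, with equality on the right for $z\le(1-2/\pi)\sqrt l/\lambda$.

Lemma 1 gives $l\to\infty$. We have $\langle F_+z\rangle=O(l^{-1/2})$ and $l\langle F_+^2\rangle=O(1)$, so Eq. (9) shows that $q$ is bounded. Hence $q$ stays in a compact subset of $(0,\infty)$, and $\varphi\sim q/l$. Equation (10) then gives

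$$\sqrt l\,\langle Hz\rangle\to\lambda,\qquad l\langle H^2\rangle\to\lambda^2,\qquad l\langle F_0H\rangle\to0,\qquad\langle F_0z\rangle=O(l^{-2}).$$

The contribution of $H$ to $A$ also tends to zero. Equations (7) and (9) become

$$\frac{dl}{dt}=\frac{\lambda+o(1)}{\sqrt l},\qquad 2l\frac{dq}{dt}=\Psi(q)+o(1),$$

where

$$\Psi(q)=\frac1\pi+\frac{\lambda^2}q+\frac cq\int_0^\infty F_0(h)^2\Phi(h/q)\,dh-cq-2c\int_0^\infty F_0(h)g(h/q)\,dh .$$

Each nonconstant term, taken with its sign, is strictly decreasing in $q$. Put $I=\int_0^\infty g^2/\Phi$. At $q=c$ the two integrals equal $c^3I$ and $c^2I$. Since $1/\pi=c^2/2$,

$$\Psi(c)=c^2\Big(D_1-\frac12-cI\Big)=0 .$$

The equation for $l$ gives $l\sim(3\lambda t/2)^{2/3}$, so $\int^\infty dt/l=\infty$. The sign of $\Psi$ then forces $q\to c$. Therefore

$$t^2\varphi^3\to\frac{4c^3}{9\lambda^2}=\frac4{9D_1},$$

which completes the proof of Theorem 2. ∎

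Theorem 3(b) is proved by a similar calculation in Appendix A.

## 7 Finite input dimension

So far, the limit $N\to\infty$ has been taken first. We now show that the cumulative form of the two-thirds law holds for the process (1) itself, from the same start. Let $\mathcal M(m)=\pi^{-1}\sum_{n<m}\mathbb E\varphi_n$ be the expected number of mistakes on the first $m$ examples.

**Theorem 4.** *(a) There is an absolute constant $N_0$ such that, if $N\ge N_0$ and $m/N\ge N_0$, every intermediate rule satisfies*
$$\mathcal M(m)\ge N^{2/3}m^{1/3}/C .$$
*This holds even if the function $F$ used at each step depends on $m$ and on the entire past.*

*(b) Let $r$ be positive and nonincreasing, with $\int_1^\infty(tr)^{-3}dt\le1$. For all $m\ge N\ge2$, the fixed rule (13) satisfies*
$$\mathcal M(m)\le CN\Big(1+\int_1^{m/N}r(t)\,dt\Big).$$

For a given $T=m/N$, the function $r(t)=2T^{1/12}\min\{t,T\}^{-3/4}$ is admissible in (b). It gives $\mathcal M(m)\le CN^{2/3}m^{1/3}$, so (a) is sharp. For each $\gamma>1/3$, part (b) also gives one rule, independent of $N$ and $m$, that is within a factor $O((\log T)^\gamma)$ of the lower bound.

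*Proof of (b).* Since $F_+\le1/4$, we have $\langle F_+z\rangle\le c/4$. The calculation leading to Eq. (9) then gives $2q\langle Fw\rangle\le-cqs/2$.

The mistakes contribute at most $3\varphi/\pi\le3s/2$ to $\langle F^2(1+w^2)\rangle$. Given $w$, the density of $h$ is at most $c/p$. Since $\int_0^\infty F^2\le1$, the other examples contribute at most $C/(1+p)$. By Eq. (2),

$$N\langle\Delta q^2\rangle\le\frac{s(3-cq)}2+\frac C{1+p}\le-s+\frac C{1+p}.$$

The last step is immediate for $q\ge7$, and for $q<7$ it follows from $s\le\min\{1,7/p\}$. Summation gives

$$\sum_{n<m}\mathbb Es_n\le N+C\sum_{n<m}\mathbb E\frac1{1+p_n}.\tag{17}$$

The events $\{1/2\le|v|\le1,\ w\le0\}$ occur independently at successive steps, with a fixed positive probability. Each gives $\Delta p\ge F(p)/(2N)$, and so increases $\Lambda^{-1}(p)$ by at least $1/(2N)$. By the Chernoff bound and the concavity of $\Lambda$, we have $p_n\ge\Lambda(n/N)/C$ except with probability at most $e^{-n/C}$.

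Thus $\mathbb E(1+p_n)^{-1}\le Cr(n/N)+e^{-n/C}$ for $n>N$. The terms with $n\le N$ are at most one. Substitution into Eq. (17) proves (b). ∎

Part (a) is proved in Appendix B.

## 8 CONCLUSIONS

We have found the limit of what can be gained by interpolating between perceptron and Hebbian learning, for a noiseless teacher and isotropic Gaussian inputs. In the thermodynamic limit, a slowly decaying tail turns the temporary advantage observed by Hara and Okada into a better exponent. The optimal exponent is $2/3$. Fixed intermediate rules obey an exact integral test, and adaptive ones have the optimal constant $K_1$. In large finite dimension, the same law governs the expected number of mistakes.

The exponent $2/3$ is also optimal for constant-rate learning with convex calibrated losses. For that class, we have only placed the best constant between $K_0\approx0.271$ and $(3\pi)^{-1/3}\approx0.473$. Its exact value remains open, and we have not treated noisy teachers or anisotropic inputs.

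## Appendix A. Proof of Theorem 3(b)

Substituting $F=1+\frac32lz_-$ into Eq. (7) and using Eqs. (5) and (6), we obtain

$$\frac{dp}{dt}=c+\frac{3l}{2\pi}(s-R\varphi),\qquad \frac{dq^2}{dt}=1+\frac{3c}2l(1-R)-\frac{3l^2}{2\pi}\Gamma(\varphi),$$

where $\Gamma(\varphi)=2s^2\varphi-\frac32(\varphi-sR)$. In particular, $dp/dt\ge c$ and $\varphi\le\pi/2$.

We have $\Gamma\sim\varphi^3$ near zero and $\Gamma(\pi/2)=\pi/4$. The derivative $\Gamma'=s(4R\varphi-s)$ changes sign once on $(0,\pi/2)$, from positive to negative. Hence $s^3/C\le\Gamma\le Cs^3$ there. It follows that $dq^2/dt>0$ for small $q$, and that

$$l\frac{dq^2}{dt}\le p+q+2q^2-q^3/C .$$

Since $p$ is increasing, this gives $q\le C(1+p)^{1/3}$. Therefore $\varphi\to0$, $l\sim p$, and $dp/dt=c+O(l\varphi^3)\to c$.

The bounded variable $X=q^2/p^{2/3}$ satisfies

$$p^{2/3}\frac{dX}{dt}=1-\frac3{2\pi}X^{3/2}+o(1).$$

Because $\int^\infty p^{-2/3}dt=\infty$, we have $X^{3/2}\to2\pi/3$. Hence $\varphi^3\sim X^{3/2}/p^2\sim\pi^2/(3t^2)$, which is the claim. ∎

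## Appendix B. Proof of Theorem 4(a)

We derive two one-step inequalities and then sum them. Averages are conditional on the past, $\tilde q$ denotes the next value of $q$, and $N$ is larger than a suitable absolute constant.

**Preliminary bounds.** Let $f$ be a function of $z$ with values in $[0,1]$. Equations (4) and (5) give

$$\langle fw\rangle=s\langle fz\rangle-R\langle f\xi\rangle\ge-2s .\tag{18}$$

If also $f=1$ on $z<0$, then

$$\langle f\rangle\ge s/\pi,\qquad\langle f|w|^j\rangle\le C\langle f\rangle\quad(1\le j\le6).\tag{19}$$

For the second bound in Eq. (19), mistakes contribute at most $C\varphi$, since $|w|\le\rho$. On $z\ge0$ we use $|w|\le s|z|+|\xi|$. Given such a $z$, the variable $\xi$ is a standard normal conditioned on an event of probability at least $1/2$, so its moments are bounded.

We shall use twice the identity

$$\frac1{X+Y}=\frac1X-\frac Y{X^2}+\frac{Y^2}{X^2(X+Y)}.\tag{20}$$

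**A short student makes mistakes.** We claim that

$$N\langle\Delta(q^{-2})\rangle\le Cs-\frac1l .\tag{21}$$

By Eq. (2), $\tilde q^2=(q+Fw/N)^2+F^2\chi^2/N^2$. Its reciprocal is concave in $1/\chi^2$, whose mean is $1/d$ with $d=N-4$. Put $b=F\sqrt d/(Nq)$ and $\omega=w/\sqrt d$. Jensen's inequality gives

$$\Big\langle\frac{q^2}{\tilde q^2}\Big\rangle\le\Big\langle\frac1{(1+b\omega)^2+b^2}\Big\rangle .$$

Apply Eq. (20) with $X=1+b^2$ and $Y=2b\omega+b^2\omega^2$, noting that $X+Y\ge1/(1+\omega^2)$. With $\theta=b^2/(1+b^2)$, this gives

$$\frac1{X+Y}\le1-\theta-\frac{2b\omega}{X^2}+\theta(8\omega^2+2\omega^4)(1+\omega^2).$$

Let $\theta_1$ be the value of $\theta$ at $F=1$. Equation (18) applies to $f=b/(X^2\sqrt{\theta_1})$, and Eq. (19) applies to $f=\theta/\theta_1$. Hence

$$\Big\langle\frac{q^2}{\tilde q^2}\Big\rangle-1\le-\Big(1-\frac Cd\Big)\langle\theta\rangle+4s\sqrt{\frac{\theta_1}d}\le s\Big(\frac CN-\frac{\theta_1}{4\pi}\Big).$$

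Since $\theta_1\ge1/(1+2Nq^2)$, we obtain

$$N\langle\Delta(q^{-2})\rangle\le\frac s{q^2}\Big(C-\frac{\min\{N,q^{-2}\}}{12\pi}\Big).$$

For a small absolute constant $q_1\le1$, the bracket is at most $-1$ when $q\le q_1$. The right side is then at most $-1/(lq)\le-1/l$. When $q>q_1$, both the right side and $1/l=s/q$ are at most $Cs$. This proves Eq. (21).

**A growing student makes mistakes.** Let $\sigma\ge1$, and apply Eq. (20) with $X=q^2+\sigma$ and $Y=\Delta(q^2)$. Since $q\le\tilde q+|w|$, we have $q^2\le2(1+w^2)(X+Y)$. Also $X+Y\ge1$. By Eqs. (2) and (19),

$$\Big\langle\frac{Y^2}{X+Y}\Big\rangle\le\frac1{N^2}\Big\langle F^2\Big(16w^2(1+w^2)+\frac{2(w^2+\chi^2)^2}{N^2}\Big)\Big\rangle\le\frac{C\langle F^2\rangle}{N^2}.$$

Equation (18) gives $N\langle Y\rangle\ge(1-2/N)\langle F^2\rangle-4qs$. Therefore

$$-N\Big\langle\Delta\frac1{q^2+\sigma}\Big\rangle\ge\frac{\langle F^2\rangle/2-4qs}{(q^2+\sigma)^2}.\tag{22}$$

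Put $T=m/N$ and $P=T^{2/3}$, where we may assume that $P\ge4$. Define

$$W=\int_1^P\sqrt\sigma\Big(\frac1\sigma-\frac1{q^2+\sigma}\Big)d\sigma,\qquad\psi=\int_1^P\frac{\sqrt\sigma\,d\sigma}{(q^2+\sigma)^2}.$$

Then $0\le W\le2\sqrt P$ and $\psi\le\pi/(2q)$. If $q^2\le P/2$, restricting the integral to $\max\{1,q^2\}\le\sigma\le2\max\{1,q^2\}$ gives $\psi\ge1/(C(1+q))$.

Let $u=N\langle\Delta p\rangle\in[0,1]$. The Cauchy–Schwarz inequality gives $u^2\le\langle F^2\rangle$, so Eq. (22) yields

$$N\langle\Delta W\rangle\ge\psi u^2/2-2\pi s .$$

Suppose that $p\le P$. Then

$$s+\frac1l\ge\frac{1+q}{P+q}\ge\frac1P .\tag{23}$$

If $q^2\le P/2$, completing the square and using Eq. (23) give
$$\frac{8u}{\sqrt P}-\frac{\psi u^2}2\le \frac{C(1+q)}P\le C\Big(s+\frac1l\Big).$$
If $q^2>P/2$, then $s\ge q/(P+q)\ge1/(C\sqrt P)$, so $8u/\sqrt P\le Cs$. In both cases,

$$N\Big\langle\Delta\Big(\frac{8p}{\sqrt P}-W\Big)\Big\rangle\le C\Big(s+\frac1l\Big)\qquad(p\le P).\tag{24}$$

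**Summation.** Put $E=N^{-1}\sum_{n<m}\mathbb E(s_n+1/l_n)$. Summing Eq. (21) from the initial value $q=1$ gives

$$E\le1+C\mathcal M(m)/N .\tag{25}$$

Let $\tau$ be the first step at which $p\ge P$, or $m$ if that is earlier. Suppose first that $p_\tau\ge P$ with probability at least $1/2$. Summing Eq. (24) up to $\tau$ gives

$$CE\ge\frac{8\,\mathbb Ep_\tau}{\sqrt P}-2\sqrt P\ge2\sqrt P .$$

Otherwise, with probability at least $1/2$ we have $p_n<P$ for all $n\le m$, and Eq. (23) gives $E\ge T/(2P)$.

In both cases $E\ge T^{1/3}/C$. For $T\ge N_0$, Eq. (25) therefore gives $\mathcal M(m)\ge NT^{1/3}/C=N^{2/3}m^{1/3}/C$. ∎
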